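# Growing Data Sets and the Reversals of the Cooper-Herskovits Bayesian Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the Cooper-Herskovits score with uniform parameter priors ranks two nested Bayesian network structures when every tuple of a data set is repeated $t=1,2,3,\ldots$ times. Repetition changes no conditional entropy, yet it can make the score abandon the larger structure. We show that this can happen twice but never three times, whatever the data set, the attribute domains and the prior probabilities of the structures.

For equally probable structures we determine all possible sequences of preferences. We also show that, if the attributes that receive new parents have at most $v$ values, the largest $t$ at which the larger structure can be abandoned is $(\frac12+o(1))\sqrt{v\ln v}$.

## 1. Introduction

Most algorithms that learn a Bayesian network structure (BNS) from data rest on one test, in which a structure is compared with a structure that has additional edges. The test may use the posterior probability, the description length or the conditional entropy. The Bayesian score of (Cooper and Herskovits 1992) with uniform priors on the parameters is also known as the K2 score. We call it the *CH score*.

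The CH score was related to conditional entropy in (Baraty and Simovici 2010), where the data size needed to make the two measures close is estimated. To reach sizes beyond those of the available data, the experiments of that paper enlarge the counts and keep the frequencies fixed. This suggests a question about the decisions of the score rather than its values. *As a data set grows with fixed frequencies, how many times can the CH score take back edges that it has accepted?*

Conditional entropy never changes its decision. Under the MDL score, the advantage of the larger structure on $N$ tuples is $aN-b\ln N$ with $a,b\ge0$. Its ratio to $N$ is nondecreasing for $N\ge3$, so accepted edges stay accepted. For the CH score we prove that the answer is two.

The closest earlier results concern other aspects of such comparisons. The case in which the added edges do not reduce the entropy was examined in (Xiang, Wong, and Cercone 1996) and, under the name of regularity, in (Suzuki 2017). The dependence of the best structure on the Dirichlet parameter was studied in (Steck and Jaakkola 2002), and (Silander, Kontkanen, and Myllymäki 2007) observed that it need not be monotonic. For a single multinomial sample, (Levin and Reeds 1977) proved Good's conjecture that the marginal likelihood is unimodal in that parameter, by counting sign changes.

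Ratios of gamma functions with proportionally growing arguments were studied in (Karp and Prilepkina 2016) and, for a ratio formed from a table and its margins, in (Ouimet 2019). Those papers establish complete monotonicity, which the ratio of two CH scores does not have in general. We know of no earlier bound on the number of its reversals. Our arguments use the classical ideas of generalized convexity and dual cones (Karlin and Studden 1966).

Section 2 proves the upper bound. Section 3 characterizes the possible sequences of preferences, and Section 4 locates the last loss. Section 5 gives an example and shows that the bound fails for non-nested structures and for other Dirichlet priors. Conclusions are in Section 6.

## 2. An Upper Bound on the Number of Losses

A data set $\mathcal D$ is a finite multiset of tuples. We denote by $t\mathcal D$ the data set obtained by repeating each tuple $t$ times. The values of an attribute are those of its active domain.

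Write $(a)_x=\Gamma(a+x)/\Gamma(a)$. For $\mathbf x=(x_1,\ldots,x_v)$ with nonnegative entries and sum $|\mathbf x|$, define

$$\ell(\mathbf x)=\sum_{k=1}^v\ln\Gamma(1+x_k)-\ln (v)_{|\mathbf x|},\qquad \mathcal H(\mathbf x)=-\sum_{k=1}^v x_k\ln\frac{x_k}{|\mathbf x|}.$$

In a structure $\mathcal B$, the parents of an attribute $A_i$ generate a partition of $\mathcal D$. Let $\mathbf n_{ij}$ count the values of $A_i$ in the $j$th block. The CH score is given by

$$\ln P(\mathcal B,t\mathcal D)=\ln P(\mathcal B)+\sum_{i,j}\ell(t\,\mathbf n_{ij}),$$

where $P(\mathcal B)>0$ does not depend on $t$.

**Definition 1** The pair $(\mathcal B,\mathcal B')$ is *nested* if every edge of $\mathcal B$ is an edge of $\mathcal B'$. Let

$$F(t)=\ln P(\mathcal B',t\mathcal D)-\ln P(\mathcal B,t\mathcal D).$$

The *preference sequence* $(\sigma_t)_{t\ge1}$ has $\sigma_t=+$ if $F(t)>0$ and $\sigma_t=-$ otherwise. A sign sequence has a *loss* at $s$ if $\sigma_s=+$ and $\sigma_{s+1}=-$. □

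**Definition 2** A *split* is a list of $q\ge2$ nonzero vectors $\mathbf x_1,\ldots,\mathbf x_q\in\mathbb N^v$, where $v\ge2$. If $\mathbf x$ is their sum, the *gain* of the split is

$$f(t)=\sum_{j=1}^q\ell(t\mathbf x_j)-\ell(t\mathbf x).\qquad\square$$

New parents refine partitions, and $\ell=0$ when $v=1$. Thus, for a nested pair, $F$ is the constant $\ln(P(\mathcal B')/P(\mathcal B))$ plus a finite sum of gains.

The number $e^{\ell(\mathbf x)}$ is the mean of $\prod_k\theta_k^{x_k}$ over the probability simplex. For integer $\mathbf x$, its reciprocal is a multinomial coefficient times $\binom{|\mathbf x|+v-1}{v-1}$. This gives the familiar bounds

$$-\mathcal H(\mathbf x)-(v-1)\ln(1+|\mathbf x|)\le\ell(\mathbf x)\le-\mathcal H(\mathbf x).\tag{1}$$

Hence $f(t)/t$ tends to $\mathcal H(\mathbf x)-\sum_j\mathcal H(\mathbf x_j)\ge0$. The limit is zero exactly when all $\mathbf x_j$ are proportional to $\mathbf x$. In that case $f(t)<0$ for all $t>0$, because Jensen's inequality gives $\ell(pt\mathbf x)<p\,\ell(t\mathbf x)$ for $0<p<1$. We record the consequence.

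**Lemma 3** *If a nonnegative linear combination $g$ of gains is positive at some $t>0$, then $g(t)/t$ has a positive limit as $t\to\infty$.*

Our main result is the following.

**Theorem 4** *Let $(\mathcal B,\mathcal B')$ be nested, with arbitrary prior probabilities. Unless $F$ is constant, there are no positive integers $t_1<\cdots<t_6$ such that*

$$F(t_1),F(t_3),F(t_5)\ge0\quad\text{and}\quad F(t_2),F(t_4),F(t_6)\le0.$$

*The same holds for every nonzero nonnegative combination of gains. In particular, the preference sequence of a nested pair has at most two losses.*

The proof uses a linear inequality satisfied by all gains. Let $\Delta g(t)=g(t+1)-g(t)$. For an integer $s\ge1$ define

$$c_s=-\Delta^4[t^2\ln t](s),\qquad Q_sf=\frac{\Delta^4[t^2f(t)](s)}{c_s},\qquad J_sf=Q_{s+1}f-Q_sf.$$

The next proof shows that $c_s>0$. Note that $J_s$ annihilates $t$, $1$, $\ln t$, $1/t$ and $1/t^2$. Define also $Mf(t)=t^2\,(t^2f(t))''''$.

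**Lemma 5** *There is a continuous function $\kappa_s\ge0$, not identically zero, such that for every smooth $f$,*

$$J_sf=\int_s^{s+5}(Mf)'(t)\,\kappa_s(t)\,dt.$$

**Proof.** Let $\beta$ be the density of the sum of four independent uniform variables on $[0,1]$. Then $\Delta^4g(s)=\int g''''(t)\beta(t-s)\,dt$. Since $(t^2\ln t)''''=-2/t^2$, we have $c_s>0$, and

$$p_s(t)=\frac{2\beta(t-s)}{c_st^2}$$

is a probability density. Moreover, $Q_sf=\frac12\int Mf(t)\,p_s(t)\,dt$.

The function $\beta$ is log-concave, being a convolution of log-concave functions. So $p_{s+1}/p_s$, with values in $[0,\infty]$, is nondecreasing on $(s,s+5)$. It follows that $p_s-p_{s+1}$ changes sign once, from positive to negative. Therefore $\kappa_s(t)=\frac12\int_s^t(p_s-p_{s+1})$ is nonnegative, is positive on $(s,s+1]$, and vanishes at $s$ and $s+5$. Integration by parts gives the formula. □

**Lemma 6** *For an integer $v\ge1$, let $G_v(x)$ be the derivative of $M[\ln\Gamma(v+x)]$. Then $G_1$ is decreasing on $[3,\infty)$. If $v\ge2$, then $G_v$ is strictly increasing on $[1,\infty)$.*

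**Proof.** Direct differentiation gives $M[\ln(x+j)]=-2(1-4u^3+3u^4)$, where $u=j/(x+j)$. The derivative of this expression is $-24xj^3/(x+j)^5$. The Weierstrass product expresses $\ln\Gamma(v+x)$ as an affine function minus $\sum_{j\ge v}(\ln(1+x/j)-x/j)$, and this series may be differentiated termwise. Since $M$ annihilates affine functions,

$$G_v(x)=24\sum_{j\ge v}\frac{xj^3}{(x+j)^5},\qquad G_v'(x)=24S_v(x),\qquad S_v(x)=\sum_{j\ge v}\frac{j^3(j-4x)}{(x+j)^6}.$$

Fix $x>0$. The function $\phi(z)=z^3(z-4x)/(x+z)^6$ is holomorphic and $O(|z|^{-2})$ in $\operatorname{Re}z\ge0$. The Abel-Plana formula (Olver 1974, Chapter 8) states that

$$\sum_{j\ge0}\phi(j)=\int_0^\infty\phi(z)\,dz+\frac{\phi(0)}2-2\int_0^\infty\frac{\operatorname{Im}\phi(iy)}{e^{2\pi y}-1}\,dy.$$

The first two terms vanish, since $\phi(0)=0$ and $\phi$ has the primitive $-z^4/(x+z)^5$. Thus

$$S_1(x)=-\frac2{x^5}\int_0^\infty\frac{y^3\,r(y^2/x^2)}{e^{2\pi y}-1}\,dy,\qquad r(z)=\frac{4-66z+80z^2-10z^3}{(1+z)^6}.$$

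For $z\ge0$ we have $3-54z\le r(z)\le4$. Indeed, expanding and dropping terms with positive coefficients yields

$$(1+z)^6(r(z)-3+54z)\ge1-30z+359z^2>0,$$

$$(1+z)^6(4-r(z))\ge90z-20z^2+90z^3\ge0.$$

The integrals of $y^3/(e^{2\pi y}-1)$ and $y^5/(e^{2\pi y}-1)$ over $(0,\infty)$ are $1/240$ and $1/504$. Therefore

$$-\frac1{30x^5}\le S_1(x)\le-\frac2{x^5}\left(\frac1{80}-\frac3{28x^2}\right).$$

The upper bound is negative for $x\ge3$, which proves the first claim.

For $x\ge1$ the lower bound gives

$$S_2(x)=S_1(x)+\frac{4x-1}{(x+1)^6}\ge\left(\frac3{64}-\frac1{30}\right)\frac1{x^5}>0.$$

If $2<v\le4x$, then $S_v(x)$ is obtained from $S_2(x)$ by removing negative terms. If $v>4x$, all terms of $S_v(x)$ are positive. In both cases $S_v(x)>0$. □

**Lemma 7** *Every gain $f$ satisfies $J_sf>0$ for all integers $s\ge1$.*

**Proof.** Fix $s$ and let $a_v(n)=J_s[\ln\Gamma(v+nt)]$, so that $a_v(0)=0$. The operator $M$ commutes with dilations. By Lemma 5,

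$$\frac{a_v(n)}n=\int_s^{s+5}G_v(nt)\,\kappa_s(t)\,dt\qquad(n\ge1).$$

By Lemma 6, this is strictly increasing in $n$ when $v\ge2$. When $v=1$ it is decreasing in the range $ns\ge3$.

Three comparisons remain for $v=1$. They are the steps from $n=1$ to $2$ and from $2$ to $3$ when $s=1$, and the step from $n=1$ to $2$ when $s=2$. We check them numerically. Define $\rho$ by

$$\ln x!=\left(x+\tfrac12\right)\ln x-x+\tfrac12\ln2\pi+\frac1{12x}-\frac{\rho(x)}{x^2}.$$

Discarding the terms annihilated by $J_s$, we obtain $a_1(n)/n=J_s[t\ln t]+e_s(n)$, where

$$e_s(n)=\frac1{n^3}\left(\frac{d_{s,n}}{c_s}-\frac{d_{s+1,n}}{c_{s+1}}\right),\qquad d_{s,n}=\sum_{j=0}^4(-1)^j\binom4j\rho(n(s+j)).$$

Table 1: Values of $10^6\rho(x)$, Rounded to Two Decimals

| $x$ | $10^6\rho(x)$ | $x$ | $10^6\rho(x)$ |
|---|---|---|---|
| 1 | 2271.87 | 8 | 345.69 |
| 2 | 1303.88 | 9 | 307.56 |
| 3 | 898.67 | 10 | 276.99 |
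| 4 | 682.58 | 12 | 231.02 |
| 5 | 549.39 | 14 | 198.12 |
| 6 | 459.36 | 15 | 184.95 |
| 7 | 394.55 | 18 | 154.19 |

To six decimals, $c_1=0.252183$, $c_2=0.133645$ and $c_3=0.083408$. In units of $10^{-6}$, and with errors below 3 units, Table 1 gives

$$e_1(1)\approx563,\quad e_1(2)\approx71,\quad e_1(3)\approx16,\qquad e_2(1)\approx237,\quad e_2(2)\approx21.$$

So $a_1(n)/n$ is decreasing on all positive integers.

It follows that $a_1$ is subadditive on $\mathbb N$, and that for $v\ge2$ the function $a_v$ is strictly superadditive on the positive integers. Writing $x_{jk}$ for the entries of $\mathbf x_j$, we conclude that

$$J_sf=\sum_{k=1}^v\Big(\sum_ja_1(x_{jk})-a_1(x_k)\Big)+\Big(a_v(|\mathbf x|)-\sum_ja_v(|\mathbf x_j|)\Big)>0.\qquad\square$$

**Proof of Theorem 4.** Since $J_s$ annihilates constants, Lemma 7 shows that $Q_sF$ is strictly increasing in $s$.

Suppose that $t_1,\ldots,t_6$ exist, and let $g(t)=t^2F(t)$. The numbers $g(t_{j+1})-g(t_j)$ are alternately $\le0$ and $\ge0$. Each is a sum of values of $\Delta g$ on $[t_j,t_{j+1}-1]$. Hence $\Delta g$ is alternately $\le0$ and $\ge0$ at five increasing integers. Three more applications of this argument produce $s<s'$ with $\Delta^4g(s)\ge0\ge\Delta^4g(s')$. Then $Q_sF\ge Q_{s'}F$, a contradiction. □

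## 3. Data Sets with Prescribed Preferences

In this section and the next, all structures have the same prior probability. We show that Lemma 3 and Theorem 4 are the only restrictions on a preference sequence.

Consider the list of attributes $(Z,Y,X)$. Let $\mathcal B_0$ have the edges $Z\to Y$ and $Z\to X$, and let $\mathcal B_1$ be the complete structure obtained by adding $Y\to X$.

**Theorem 8** *An infinite sign sequence $\sigma$ is the preference sequence of a nested pair on some data set if and only if either*

*(a) all its terms are $-$, or*

*(b) it is eventually $+$ and has at most two losses.*

*In both cases there is a data set $\mathcal D$ on $(Z,Y,X)$ with the following property. For every $t\ge1$, the unique best structure for $t\mathcal D$ among those conforming to this list is $\mathcal B_1$ if $\sigma_t=+$ and $\mathcal B_0$ if $\sigma_t=-$.*

Let $\mathcal C_v$ be the convex cone generated by the gains of splits into two vectors of $\mathbb N^v$. We say that a function *realizes* $\sigma$ on a set of integers if it is nonzero and has the sign $\sigma_t$ at each $t$ of the set.

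**Lemma 9** *Every finite sum of generators of $\mathcal C_v$ is the function $F$ of $(\mathcal B_0,\mathcal B_1)$ on a data set in which $X$ has $v$ values. The data set can be chosen so that, for all $t\ge1$, no other structure conforming to $(Z,Y,X)$ is optimal.*

**Proof.** Give each split $(\mathbf x_1,\mathbf x_2)$ in the sum its own value $z$ of $Z$, and include the tuple $(z,j,k)$ with multiplicity $x_{jk}$. Next, for each $(j,k)\in\{1,2\}\times\{1,\ldots,v\}$, take a new value $z$ and add $m\ge2$ copies of $(z,j,k)$. The added blocks are not split by $Y$, so $F$ is the required sum.

Consider either of the nodes $X$ and $Y$. Suppose that $Z$ is among its parents. By (1) and the inequality $\ln(1+ta)\le t\ln(1+a)$, the node contributes at least $-Ct\ln m$ to the logarithm of the score, with $C$ independent of $t$ and $m$.

If $Z$ is not among its parents, the node contributes at most $-2tvm\ln2$. This follows from (1), because $\mathcal H$ is nondecreasing in each coordinate, and $X$ and $Y$ are uniform and independent on the added tuples. Thus, for large $m$, every optimal structure contains $\mathcal B_0$. □

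**Lemma 10** *Let $(\sigma_1,\ldots,\sigma_T)$ have at most two losses. For all sufficiently large $v$, some element of $\mathcal C_v$ realizes it on $\{1,\ldots,T\}$.*

**Proof.** Suppose that this fails for infinitely many $v$. For each such $v$, the image of $\mathcal C_v$ in $\mathbb R^T$ misses the open orthant determined by $\sigma$. By separation, there is a unit vector $w^{(v)}$ such that $\sigma_tw^{(v)}_t\le0$ for all $t$ and

$$\sum_{t=1}^Tw_t^{(v)}f(t)\ge0\quad\text{for all }f\in\mathcal C_v.\tag{2}$$

Pass to a subsequence on which $w^{(v)}$ converges to a unit vector $w$, and let $W(\xi)=\sum_tw_tt^\xi$ for real $\xi$. We shall find five zeros of $W$.

Let $\mathbf e_k$ be the $k$th unit vector. By (1), the gain of $(n\mathbf e_1,n\mathbf e_2)$, divided by $n$, tends to $2t\ln2$ as $n\to\infty$. So (2) implies $W(1)\ge0$.

The gain of $(n\mathbf e_1,n\mathbf e_1)$ is $\varphi_v(nt)$, where

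$$\varphi_v(x)=\ln\frac{(v)_{2x}}{(v)_x^2}-\ln\binom{2x}x.$$

Let $\eta(x)=(1+x)\ln(1+x)-x\ln x$. For fixed $x>0$ and $v\to\infty$, Stirling's formula gives

$$\varphi_v(x)\to U(x)=-\ln\binom{2x}x,\qquad\frac{\varphi_v(vx)}v\to V(x)=\eta(2x)-2\eta(x).$$

Consequently, (2) implies

$$\sum_tw_tU(nt)\ge0\quad\text{and}\quad\sum_tw_tV(nt)\ge0\qquad(n=1,2,\ldots).\tag{3}$$

As $x\to\infty$,

$$U(x)=-2x\ln2+\tfrac12\ln x+\tfrac12\ln\pi+\frac1{8x}-\frac1{192x^3}+O(x^{-5}),$$

$$V(x)=-\ln x+\ln2-1-\frac3{4x}+\frac7{24x^2}+O(x^{-3}).$$

Let $n\to\infty$ in (3). The linear term of $U$ gives $W(1)\le0$, so $W(1)=0$. The coefficients of $\ln n$ in the two sums are $W(0)/2$ and $-W(0)$, so $W(0)=0$. The constant terms are then $W'(0)/2$ and $-W'(0)$, so $W'(0)=0$. The coefficients of $1/n$ are $W(-1)/8$ and $-3W(-1)/4$, so $W(-1)=0$. The next terms give

$$W(-3)\le0\le W(-2).\tag{4}$$

Thus $W$ has a zero in $[-3,-2]$, besides the zeros $-1,0,0,1$.

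Descartes' rule for exponential sums (Jameson 2006) says that the number of real zeros of $W$, with multiplicity, is at most the number of sign changes among the nonzero $w_t$. So $w$ has at least five sign changes.

We claim that $w$ has a subsequence with signs $-,+,-,+,-,+$. This is clear if it has six or more sign changes. If it has exactly five, the zero in $[-3,-2]$ is simple and is the only zero of $W$ below $-1$. By (4), $W$ is negative to the left of it. Letting $\xi\to-\infty$ shows that the first nonzero $w_t$ is negative, and the claim follows.

Since $\sigma_tw_t\le0$, the sequence $\sigma$ has the subsequence $+,-,+,-,+,-$. It therefore has at least three losses, a contradiction. □

**Proof of Theorem 8.** Necessity follows from Lemma 3 and Theorem 4. For (a), apply Lemma 9 to the split $(\mathbf e_1,\mathbf e_1)$, whose gain is always negative.

Let $\sigma$ satisfy (b) with $k$ losses, and choose $T$ such that $\sigma_t=+$ for $t\ge T$. Let $I=\{1,\ldots,T+4\}$, and let $E$ consist of the first $2-k$ elements of $\{T+1,T+3\}$. Every sign sequence on $I$ that agrees with $\sigma$ outside $E$ has at most two losses. By Lemma 10, all these sequences are realized in one cone $\mathcal C_v$.

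Take two realizations whose signs differ at a single point of $E$. A suitable positive combination of them vanishes at that point and keeps their other signs. Doing this for the points of $E$ in turn, we obtain $g\in\mathcal C_v$ that vanishes on $E$ and realizes $\sigma$ on $I\setminus E$.

The function $g$ is alternately $\ge0$ and $\le0$ at five increasing integers, the last of which is $T+4$. By Theorem 4, $g(t)>0$ for every integer $t>T+4$. By Lemma 3, $g(t)/t$ is bounded away from zero on these integers.

Let $f\in\mathcal C_v$ realize $\sigma$ on $I$. Every gain is $O(t)$. Hence, for small $\lambda>0$, the function $g+\lambda f$ realizes $\sigma$ on all positive integers, and $\inf_t|g(t)+\lambda f(t)|/t>0$. We may therefore replace its finitely many coefficients by nearby positive rationals without changing any sign. Clear the denominators and apply Lemma 9. □

## 4. Estimating the Size of the Data Set at the Last Loss

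By Theorem 8, a loss can occur arbitrarily late. We now show that a late loss requires an attribute with many values.

Let $L(v)$ be the supremum of the integers at which a loss occurs. It is taken over all data sets and all nested pairs of equally probable structures in which every attribute that receives new parents has at most $v$ values.

**Theorem 11** *We have $L(v)=(\frac12+o(1))\sqrt{v\ln v}$ as $v\to\infty$.*

**Proof.** Let $\psi=\Gamma'/\Gamma$, and for $d\ge1$ put $k_d(x)=\ln(d)_x-x\psi(d+x)+x$. For a vector $\mathbf x$ with $d$ entries,

$$t^2\frac{d}{dt}\frac{\ell(t\mathbf x)}t=K(t\mathbf x),\quad\text{where }K(\mathbf x)=k_d(|\mathbf x|)-\sum_jk_1(x_j).\tag{5}$$

We use the standard inequalities, valid for $z>0$,

$$\psi'(z)>\frac1z+\frac1{2z^2},\qquad\psi'(z+1)<\frac1z,\qquad0<-\psi''(z)<\frac1{z^2}+\frac1{z^3}+\frac1{2z^4}.$$

Since $k_d'(x)=1-x\psi'(d+x)$, they give

$$\frac{d-1/2}{(d+x)^2}\le-k_d''(x)\le\psi'(d),\qquad0<k_1'(x)<\frac1{2x}.\tag{6}$$

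So $k_1$ is increasing and concave. As $k_1(1)$ is Euler's constant, $k_1(u)\le1+\frac12\ln u$ for $u\ge1$. Stirling's formula also gives $k_1(u)=\frac12\ln u+O(1)$. Define

$$\delta_d(a,b)=k_d(a)+k_d(b)-k_d(a+b)=-\int_0^a\!\!\int_0^bk_d''(x+y)\,dy\,dx.$$

This function is nonnegative and nondecreasing in both arguments. Fix $0<\epsilon<\frac12$.

*Upper bound.* Let $u_0=(\frac12+\epsilon)\sqrt{v\ln v}$ and $2\le d\le v$. Let $\mathbf x$ and $\mathbf y$ have $d$ entries, each either zero or at least $u_0$. We claim that, for large $v$,

$$K(\mathbf x)+K(\mathbf y)-K(\mathbf x+\mathbf y)=\delta_d(|\mathbf x|,|\mathbf y|)-\sum_j\delta_1(x_j,y_j)\ge0.\tag{7}$$

Suppose that $r$ of the numbers $\min(x_j,y_j)$ are nonzero. The claim is clear if $r=0$. Otherwise let $u\ge u_0$ be the mean of these $r$ numbers. Since $\delta_1(a,b)\le k_1(\min(a,b))$, concavity gives

$$\sum_j\delta_1(x_j,y_j)\le r\left(1+\tfrac12\ln u\right).$$

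Put $z=ru/d$, so that $u/v\le z\le u$. By (6),

$$\frac{\delta_d(|\mathbf x|,|\mathbf y|)}r\ge\frac{\delta_d(ru,ru)}r\ge\left(1-\frac1{2d}\right)\frac uz\,\omega(z),\qquad\omega(z)=\ln\frac{(1+z)^2}{1+2z}.\tag{8}$$

The function $\omega$ is increasing, and it is at least $z^2/(1+z)^2$ and at least $\ln(z/2)$. We show that the bound in (8) exceeds $1+\frac12\ln u$ for large $v$, uniformly in $d$, $r$ and $u$.

- If $z\le\epsilon$, then $d\ge u_0/\epsilon$, and the bound is at least $(1-o(1))u^2/((1+\epsilon)^2v)$. The ratio $u^2/(v(1+\frac12\ln u))$ increases with $u$, and its value at $u_0$ tends to $(1+2\epsilon)^2$.
- If $\epsilon<z\le u^{3/4}$, the bound is at least $\frac34\omega(\epsilon)u^{1/4}$.
- If $z>u^{3/4}$, the bound is at least $\frac9{16}\ln u-\frac34\ln2$.

This proves (7). Applying it repeatedly and using (5), we see that $f(t)/t$ is nondecreasing for $t\ge u_0$ for every gain $f$ that occurs in $F$. The same is true of $F(t)/t$. Hence there is no loss at any $s\ge u_0$.

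*Lower bound.* Let $s=\lfloor(\frac12-\epsilon)\sqrt{v\ln v}\rfloor$. The gain $\varphi_v$ of $(\mathbf e_1,\mathbf e_1)$ is negative. By (5) and (6), for large $v$ and $s\le t\le s+1$,

$$t^2\frac d{dt}\frac{\varphi_v(t)}t=\delta_v(t,t)-\delta_1(t,t)\le\frac{t^2}{v-1}-\frac12\ln t+O(1)<0.$$

So there is $\lambda>0$ such that $\varphi_v(t)+\lambda t$ is positive at $s$ and negative at $s+1$. The function $\lambda t$ is a pointwise limit of positive rational multiples of the gains of $(n\mathbf e_1,n\mathbf e_2)$. Clearing denominators and applying Lemma 9 produces a loss at $s$. □

## 5. An Example and the Limits of the Bound

A loss can occur even at a binary attribute. Take one split $((120,0),(0,120))$ and 553 splits $((1,0),(1,0))$, each with its own value of $Z$. This data set has 1346 tuples. For the equally probable structures $\mathcal B_0$ and $\mathcal B_1$,

$$e^{F(t)}=\frac{240t+1}{(120t+1)^2}\binom{240t}{120t}\left(\frac{2t+1}{(t+1)^2}\right)^{553}.$$

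We obtain $F(1)\approx0.19$, $F(2)\approx-0.44$ and $F(3)\approx33.2$. The edge $Y\to X$ is accepted on the data set, rejected on two copies and accepted on three.

The next two results show that Theorem 4 needs both the nesting and an assumption on the parameter priors.

**Theorem 12** *Every finite sign sequence begins the preference sequence of the equally probable structures $\{Y\to X\}$ and $\{Y'\to X\}$ on some data set in which $X$ is binary.*

**Proof.** For $v=2$, the split $(a\mathbf e_1,b\mathbf e_1)$ has the gain

$$\ln(1+(a+b)t)-\ln(1+at)-\ln(1+bt).$$

Suppose that $w\in\mathbb R^T$ is orthogonal to all these gains. Then $h(n)=\sum_tw_t\ln(1+nt)$ is additive and $O(\ln n)$, so it vanishes at all positive integers. By Rolle's theorem, the rational function $h'$ is zero. Its residues are the $w_t$, so $w=0$.

Thus the gains span $\mathbb R^T$, and some combination of them with integer coefficients has the prescribed signs. Represent each term, with its multiplicity, by tuples that have new values of $Y$ and $Y'$. For a positive coefficient, let $Y$ be constant and let $Y'$ separate the two parts. For a negative coefficient, exchange their roles. Finally, add one tuple with $X=2$ and new values of $Y$ and $Y'$. □

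Now replace the uniform parameter priors by Dirichlet priors whose parameters all equal an integer $\alpha\ge2$. Let $B_j(\alpha)$ denote the Bernoulli polynomials.

**Theorem 13** *If $B_2(\alpha),\ldots,B_k(\alpha)$ are positive, then every finite sign sequence with at most $k+1$ sign changes begins the preference sequence of a nested pair of equally probable structures. In particular, ten losses are possible for $\alpha=2$, and no bound holds for all $\alpha$.*

**Proof.** Here $\ell(\mathbf x)=\sum_j\ln(\alpha)_{x_j}-\ln(v\alpha)_{|\mathbf x|}$. Follow the proof of Lemma 10, scaling by $v\alpha$ in the second limit. The inequality $W(1)\ge0$ and the function $V$ are unchanged, while $U(x)$ becomes $2\ln(\alpha)_x-\ln(\alpha)_{2x}$.

Put $b_j=(-1)^{j+1}(2-2^{-j})/(j(j+1))$. Stirling's series for $\ln\Gamma(x+\alpha)$ and the expansion of $\eta$ give, for some constants $C$ and $C'$,

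$$U(x)\sim-2x\ln2+\left(\alpha-\tfrac12\right)\ln x+C+\sum_{j\ge1}\frac{b_jB_{j+1}(\alpha)}{x^j},\qquad V(x)\sim-\ln x+C'-\sum_{j\ge1}\frac{b_j}{x^j}.$$

The two coefficients of $x^{-j}$ have opposite signs for $j\le k-1$. Hence (3) forces the $k+2$ zeros $1,0,0,-1,\ldots,-(k-1)$ of $W$. By Descartes' rule, a sequence that is not realized has at least $k+2$ sign changes. A realized sequence comes from a data set, by taking rational coefficients and using the construction in the first paragraph of the proof of Lemma 9.

For $\alpha=2$ we have $B_j(2)=B_j(0)+j>0$ when $2\le j\le19$. This allows the alternating sequence $+,-,\ldots,+$ with twenty sign changes, which has ten losses. Finally, each $B_j$ is monic, so any given $k$ is admissible when $\alpha$ is large. □

## 6. Conclusion and Future Works

As a data set is replicated, the CH score with uniform parameter priors abandons the larger of two nested structures at most twice. For equally probable structures, the two losses and the subsequent recoveries can be placed at any prescribed numbers of copies. No loss occurs after about $\frac12\sqrt{v\ln v}$ copies, where $v$ bounds the domains of the attributes that receive new parents. These statements concern fixed frequencies, and not the fluctuations of a growing random sample.

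Our proof that two losses occur is not constructive, and it leaves open the smallest domain size for which they do. It is also open whether the number of losses is bounded for each fixed Dirichlet parameter $\alpha\ge2$.
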